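# Second-Order Consensus of Networked Mechanical Systems With Partially Known, Unbounded Delays and No Common Time Origin

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much must be known about the communication delays for $n$ uncertain mechanical systems to reach second-order consensus with a nonzero final velocity. The agents have distinct labels, and clocks with equal rates but unknown offsets. Delays may be time varying and unbounded, and messages may be lost. We assume that the persistently used links contain a spanning tree. We also assume that the graph is fixed, or that these links are strongly connected, or that some arbitrarily slow rate of information flow from the roots is known. An adaptive controller with a distributed observer then drives the velocities to an unscaled average of initial velocities, and the relative positions to constants. On a fixed digraph with a known interval for each delay, some deterministic controller guarantees exact consensus if and only if, for every agent, the links with exactly known delay connect the set formed by that agent and its ancestors, directions being ignored. Our controller achieves this, so $n-1$ suitably placed known delays suffice. In the same setting, its worst-case position error is within a factor of two of the best possible at the same final velocity, and is optimal if the graph is strongly connected. The case of a constant-velocity leader is also treated.

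**Index Terms**—Second-order consensus, unknown delay, switching topology, networked mechanical systems, clock offset, adaptive control.

## I. Introduction

Consensus of networked mechanical systems has to cope with nonlinear dynamics, uncertain parameters and communication delays at once. Delays are particularly harmful when the group keeps moving, since a position report of age $T$ from an agent with velocity $v$ is wrong by $Tv$.

Delay-tolerant schemes can be divided according to the final velocity. Rendezvous schemes bring the agents to rest and need not know the delays [2], [3]. Second-order consensus schemes retain a nonzero velocity. Wang and Cheng [1] obtained second-order consensus on a fixed digraph with a spanning tree, assuming that every delay is constant and exactly known. Their final velocity is a weighted average of the initial ones, multiplied by a factor that decreases with the delays. Abdessameud, Polushin and Tayebi [4] allowed irregular delays and packet loss on a fixed digraph. They read the age of the data from time stamps on a common time base, and tune the gains to a bound on the blackout intervals. Switching networks with delays and a leader are considered in [5]. For periodic references and discrete-time linear agents, Han, Hou and Ong [6] recently dispensed with the common time base. They require uniform strong connectivity and bounded delays that attain a known lower bound on every link. Barkai and Morărescu [7] showed that standard linear protocols for periodic trajectories are fragile to uncompensated delays. These works leave open *which delays have to be known when there is no common time origin, and what accuracy is possible when they are not known*.

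In this paper, we answer these questions with a single adaptive scheme. Under the connectivity condition in Assumption 1, it gives exact velocity consensus with no knowledge of the delays and no upper bound on delays or blackouts. It also bounds the position errors in terms of whatever delay information is available (Theorem 1). In the settings of [1] and [4] these errors vanish. For fixed or persistently strongly connected graphs, we prove matching lower bounds, valid for all deterministic controllers, on the error among the roots and on the error of each other agent relative to a reference root (Theorem 2). This yields a necessary and sufficient condition for exact consensus on a fixed digraph (Theorem 3). We also show that a spanning tree of persistent links, with no further prior knowledge, is not enough (Theorem 4). The price of the scheme is that the agents need labels and send longer messages than in [1], [4].

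Several ingredients come from distributed computing. The shifting argument, and the shortest-path and cycle-mean formulas for optimal clock corrections, are due to [8]–[11]; see also [12]. Our way of selecting the data known to the roots adapts the MinMax idea of Charron-Bost and Moran [13]. The proof of Theorem 4 follows the idea of the impossibility result of Felber and Rincon Galeana [14]. The contribution here is the resulting characterization for mechanical consensus, on networks where each agent can learn only from the agents upstream of it.

## II. Preliminaries

### A. Communication Model

Let $\mathcal V=\{1,\dots,n\}$. Agent $i$ knows its label, is switched on at an unknown time $t_i$, and reads only the local time $\theta_i=t-t_i$. From $t_i$ on it broadcasts a signal, and the network decides which values are delivered.

A *message* $\mu$ on the link $j\to i$, $j\neq i$, has a departure time $\sigma_\mu\ge t_j$, a delay $T_\mu>0$ with $\sigma_\mu+T_\mu\ge t_i$, and bounds

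$$0\le \underline T_\mu\le T_\mu\le \overline T_\mu\le\infty. \tag{1}$$

At time $\sigma_\mu+T_\mu$, agent $i$ obtains the value broadcast by $j$ at time $\sigma_\mu$. It knows the two bounds, but not $T_\mu$. The message is *exact* if the bounds coincide, as they do for known delays or for time stamps on a common time base. The bounds $0$ and $\infty$ describe a completely unknown delay.

A *realization* consists of the start times and a set of messages. This set may be a continuum, so continuous transmission is included. We require that the delays of the messages departing before any given time be bounded away from zero, so that the network equations can be solved by steps. Zero delays are covered by holding the received data for a known time before use.

### B. Graph Theory

A link is *persistent* if it carries messages with arbitrarily late departure times. Let $\mathcal G$ be the digraph of persistent links. The ancestor set $\mathcal A_i$ consists of $i$ and all agents with a directed path to $i$ in $\mathcal G$. The set of *roots* is $\mathcal R=\bigcap_i\mathcal A_i$, and $\mathcal G$ *has a spanning tree* if $\mathcal R\ne\emptyset$. We have $\mathcal A_i=\mathcal R$ exactly when $i$ is a root.

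A *chain* from $k$ to $i$ is a finite nonempty sequence of messages that starts at $k$ and ends at $i$, in which each later message leaves the receiver of its predecessor no earlier than the predecessor arrives. The departure time of a chain is that of its first message. Let $\mathcal M_i$ be the set of messages belonging to chains that end at $i$. Let $\mathcal S_i$ consist of $i$ and the senders of these messages.

*Lemma 1:*

1. If $k\in\mathcal A_i\setminus\{i\}$, then chains from $k$ to $i$ depart arbitrarily late, $\mathcal M_k\subseteq\mathcal M_i$, and $\mathcal S_k\subseteq\mathcal S_i$.
2. If $k\notin\mathcal A_i$, the departure times of chains from $k$ to $i$ are bounded above.

*Proof:* For 1), choose sufficiently late messages successively along a path of persistent links. Any chain ending at $k$ can thus be prolonged to $i$. For 2), every chain from $k$ to $i$ uses a nonpersistent link, and the departure times on these finitely many links have a common upper bound. ∎

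If $\mathcal R\neq\emptyset$, all roots therefore have the same $\mathcal M_i$ and the same $\mathcal S_i$. We denote the latter by $\mathcal S$. Then $\mathcal R\subseteq\mathcal S\subseteq\mathcal S_i$ for every $i$. We call $\rho=\min\mathcal S$ the *reference agent*.

For $i\notin\mathcal R$, let $f_i(t)$ be the supremum of the departure times of chains from roots that have reached $i$ by time $t$.

*Assumption 1:* $\mathcal G$ has a spanning tree, and the designer knows that a specified one of the following conditions holds.

(a) Whenever a link $j\to k$ carries a message, $j\in\mathcal A_k$. In this case we set $\phi\equiv-\infty$.

(b) For a known Lipschitz function $\phi$ with $\phi(t)\to\infty$, we have $f_i(t)-\phi(t)\to\infty$ for all $i\notin\mathcal R$.

Under (a), $\mathcal S_i=\mathcal A_i$ and $\mathcal S=\mathcal R$, and $\mathcal M_i$ is the set of all messages received by members of $\mathcal A_i$.

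*Remark 1:* Condition (a) holds on a *fixed graph*, by which we mean that every link in use is persistent. It also holds for any switching network with $\mathcal G$ strongly connected. It does not restrict the growth of delays or blackouts.

Condition (b) holds whenever some nondecreasing $\psi\ge0$ with $\psi(t)\to\infty$ is known to bound the $f_i$ from below eventually, however slowly $\psi$ grows. One may take $\phi(t)=\frac12\inf_u\{\psi(u)+|t-u|\}$.

In particular, suppose that for some $L$ the messages departing and arriving within any late window of length $L$ cover a spanning tree. Late windows use only persistent links, so these trees are rooted in $\mathcal R$. Information from $\mathcal R$ then reaches at least one more agent per window until it has reached all. Hence $f_i(t)\ge t-nL$ for large $t$, and $\phi(t)=t/2$ works.

We next quantify the delay uncertainty. Each message $\mu\in\mathcal M_i$ on a link $j\to k$ generates two arcs on $\mathcal S_i$:

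$$(j,k)\ \text{ of length }\ T_\mu-\underline T_\mu,\qquad (k,j)\ \text{ of length }\ \overline T_\mu-T_\mu. \tag{2}$$

Let $d_i(k,l)\in[0,\infty]$ be the infimum of the lengths of paths from $k$ to $l$ along these arcs, with $d_i(k,k)=0$.

For a square matrix $D$ with zero diagonal, its maximum cycle mean is

$$\lambda(D)=\max\ \frac1L\sum_{a=1}^{L}D(k_a,k_{a+1}),\qquad k_{L+1}=k_1,$$

where the maximum is over $L\ge1$ and distinct indices $k_1,\dots,k_L$. Define

$$\epsilon_i=\begin{cases}\lambda(d_i),&\mathcal S_i=\mathcal S,\\[2pt] \frac12\,[d_i(i,\rho)+d_i(\rho,i)],&\text{otherwise.}\end{cases} \tag{3}$$

All roots have the same value, denoted by $\epsilon_{\mathcal R}$. Under (a), the first case in (3) applies exactly to the roots. An upper bound involving an infinite $\epsilon_i$ is understood to be void.

If $D$ has finite entries, let $x_k(D,\rho)$ be the largest weight of a simple path from $k$ to $\rho$, where a step $(j,l)$ has weight $D(j,l)-\lambda(D)$. In particular, $x_\rho(D,\rho)=0$. These numbers are essentially the clock corrections of [9], [10].

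*Lemma 2:* The numbers $x_k=x_k(D,\rho)$ depend continuously on $D$ and satisfy

$$x_l-x_k\le\lambda(D)-D(k,l). \tag{4}$$

Adding $b_k-b_l$ to every entry $D(k,l)$ leaves $\lambda(D)$ unchanged and adds $b_k-b_\rho$ to $x_k$.

*Proof:* Both $\lambda$ and $x_k$ are maxima of finitely many continuous functions. No cycle has positive weight, so $x_k$ is also the largest weight of a walk from $k$ to $\rho$. Placing the step $(k,l)$ before an optimal path from $l$ gives (4). The last assertion follows by telescoping. ∎

### C. Equations of Motion of Mechanical Systems

For $t\ge t_i$, agent $i$ obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^m, \tag{5}$$

and measures $q_i$ and $\dot q_i$. Its state at time $t_i$ is denoted by $(q_i^0,\dot q_i^0)$. We use the same standard properties as [1], all functions being locally Lipschitz.

*Property 1:* $M_i$ is symmetric, and its eigenvalues have a positive lower bound independent of $q_i$.

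*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* For a known regressor $Y_i$ and an unknown constant vector $a_i$,
$$M_i(q)\dot\zeta+C_i(q,\dot q)\zeta+g_i(q)=Y_i(q,\dot q,\zeta,\dot\zeta)a_i .$$

Let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$. Property 3 gives $M_i(q)u_h=[Y_i(q,0,0,u_h)-Y_i(q,0,0,0)]a_i$, and hence

$$\|M_i(q)\|\le|a_i|\,\beta_i(q),\qquad \beta_i(q)=\sum_{h=1}^m\|Y_i(q,0,0,u_h)-Y_i(q,0,0,0)\|. \tag{6}$$

## III. Adaptive Consensus Scheme

We say that *second-order consensus with final velocity $v$* is reached if $q_i-q_j\to0$ and $\dot q_i\to v$ for all $i,j$. Our scheme aims at the motion determined by

$$\bar p=\frac1{|\mathcal S|}\sum_{k\in\mathcal S}q_k^0,\qquad \bar v=\frac1{|\mathcal S|}\sum_{k\in\mathcal S}\dot q_k^0. \tag{7}$$

Under (a), $\bar v$ is the average initial velocity of the roots and does not depend on the delays.

### A. Distributed Velocity and Clock Observer

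Agent $i$ stores the following data and broadcasts them with its label:

- the set $S_{ii}$ of agents it has heard of, initially $\{i\}$, together with their initial states;
- its local time $h_{ii}=\theta_i$;
- its latest information $S_{ik}$ and $h_{ik}$ about $S_{kk}$ and $h_{kk}$, for $k\ne i$;
- upper bounds $W_i(k,l)$ on $t_k-t_l$, for $k\neq l$.

Missing entries are read as $S_{ik}=\emptyset$, $h_{ik}=-\infty$ and $W_i(k,l)=\infty$, so $n$ need not be known.

Suppose that a message $\mu$ from $j$ arrives, and mark its contents by primes. Agent $i$ copies the new initial states, computes $y_\mu=\theta_i-h'_{jj}$, and updates

$$\begin{aligned}
&S_{ii}\leftarrow S_{ii}\cup S'_{jj},\\
&S_{ik}\leftarrow S_{ik}\cup S'_{jk},\qquad h_{ik}\leftarrow\max\{h_{ik},h'_{jk}\}\qquad(k\ne i),\\
&W_i\leftarrow\min\{W_i,W'_j\}\quad\text{entrywise},\\
&W_i(j,i)\leftarrow\min\{W_i(j,i),\,y_\mu-\underline T_\mu\},\\
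&W_i(i,j)\leftarrow\min\{W_i(i,j),\,\overline T_\mu-y_\mu\}.
\end{aligned} \tag{8}$$

For infinitely many arrivals, (8) means the running union, supremum or infimum. Since $y_\mu=T_\mu+t_j-t_i$, we have

$$y_\mu-\underline T_\mu=t_j-t_i+(T_\mu-\underline T_\mu),\qquad \overline T_\mu-y_\mu=t_i-t_j+(\overline T_\mu-T_\mu). \tag{9}$$

Thus $W_i(k,l)\ge t_k-t_l$, and $W_i$ has no negative cycle. Let $D_i$ be its shortest-path matrix on $S_{ii}$, with zero diagonal.

The observer outputs are computed at $\theta_i=0,1,2,\dots$ and held in between. Call $k$ *recent* if $k=i$ or $h_{ik}>\phi(\theta_i)$. Let $\hat S_i$ be a set of least cardinality among the $S_{ik}$ with $k$ recent, ties being broken by label. It is a nonempty subset of $S_{ii}$. Let $\hat p_i$ and $\hat v_i$ be the averages (7) taken over $\hat S_i$, and let $\hat\rho=\min\hat S_i$. The estimate of $t_i-t_{\hat\rho}$ is

$$c_i=\begin{cases}
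x_i(D_i,\hat\rho),&\hat S_i=S_{ii}\text{ and all entries of }D_i\text{ are finite},\\
\frac12[D_i(i,\hat\rho)-D_i(\hat\rho,i)],&\hat S_i\ne S_{ii}\text{ and }D_i(i,\hat\rho)<\infty,\\
-D_i(\hat\rho,i),&\text{otherwise.}
\end{cases} \tag{10}$$

The entry $D_i(\hat\rho,i)$ is always finite, because either $\hat\rho=i$ or a chain from $\hat\rho$ has reached $i$. The outputs can be computed in $O(n^3+nm)$ operations using shortest paths and Karp's algorithm [15].

*Lemma 3:* Under Assumption 1, the following hold.

1. After a finite time, $\hat S_i=\mathcal S$, $\hat p_i=\bar p$ and $\hat v_i=\bar v$ for all $i$.
2. The limits $e_i=\lim_{t\to\infty}c_i(t)-(t_i-t_\rho)$ exist and are finite. Moreover, $e_\rho=0$, $|e_i|\le\epsilon_i$ for all $i$, and $|e_i-e_j|\le\epsilon_{\mathcal R}$ for $i,j\in\mathcal R$.

*Proof:* Consider the chains that have reached $i$ by time $t$. Induction along chains in (8), together with (9), gives the following description.

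- $S_{ii}(t)$ consists of $i$ and the origins of these chains.
- For $k\ne i$, $h_{ik}(t)+t_k$ is the supremum of the departure times of those chains that start at $k$. The set $S_{ik}(t)$ is the union of the sets $S_{kk}$ at these departure times.
- $W_i(k,l)-(t_k-t_l)$ is the infimum of the lengths of the arcs $(k,l)$ generated by the messages in these chains.

The sets involved are finite and nondecreasing. Hence $S_{ii}=\mathcal S_i$ eventually and, by 1) of Lemma 1, $S_{ik}=\mathcal S_k$ eventually for all $k\in\mathcal A_i$.

We claim that, for large $t$, all recent indices lie in $\mathcal A_i$ and at least one of them is a root. Under (a), the recent indices eventually form the set $\mathcal S_i=\mathcal A_i$, which proves the claim.

Under (b), $h_{ik}$ is bounded above for $k\notin\mathcal A_i$ by 2) of Lemma 1, so such $k$ eventually cease to be recent. If $i$ is a root, it is itself recent. Otherwise,
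$$\max_{k\in\mathcal R}h_{ik}(t)-\phi(t-t_i)\ \ge\ f_i(t)-\max_k t_k-\phi(t-t_i)\ \to\ \infty,$$
since $\phi$ is Lipschitz. This proves the claim in case (b).

Consequently, every candidate for $\hat S_i$ eventually contains $\mathcal S$, and one candidate equals $\mathcal S$. This gives 1).

Every message of $\mathcal M_i$ belongs to a chain that reaches $i$ in finite time. The description of $W_i$ therefore yields
$$D_i(k,l)\to t_k-t_l+d_i(k,l),\qquad k,l\in\mathcal S_i .$$
An entry is eventually finite if $d_i(k,l)<\infty$, and is always infinite otherwise. Hence a single case of (10) applies from some time on.

In the first case, Lemma 2 gives $e_i=x_i(d_i,\rho)$. Since $d_i\ge0$, (4) shows that any two of the numbers $x_k(d_i,\rho)$ differ by at most $\lambda(d_i)=\epsilon_i$. As $x_\rho=0$, we get $|e_i|\le\epsilon_i$. All roots have the same $d_i$, and they are all in this case when $\epsilon_{\mathcal R}<\infty$. Thus $|e_i-e_j|\le\epsilon_{\mathcal R}$ for roots.

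In the second case, $e_i=\frac12[d_i(i,\rho)-d_i(\rho,i)]$, so again $|e_i|\le\epsilon_i$. In the third case, $\epsilon_i=\infty$ and $e_i=-d_i(\rho,i)$ is finite. Each case gives zero for $i=\rho$. ∎

### B. Consensus Scheme

The observer outputs jump, so we smooth the motion that they describe. For $\alpha>0$, let

$$\ddot z_i=-2\alpha(\dot z_i-\hat v_i)-\alpha^2\big[z_i-\hat p_i-(\theta_i+c_i)\hat v_i\big], \tag{11}$$

with $z_i(t_i)=q_i^0$ and $\dot z_i(t_i)=\dot q_i^0$. The reference velocity and the sliding vector are

$$\dot q_{r,i}=\dot z_i-\alpha(q_i-z_i),\qquad s_i=\dot q_i-\dot q_{r,i}. \tag{12}$$

Write $Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$. The control and adaptation laws are

$$\tau_i=Y_i\hat a_i-K_i\big[(1+\beta_i(q_i))I_m+Y_iY_i^T\big]s_i,\qquad \dot{\hat a}_i=-\Gamma_iY_i^Ts_i, \tag{13}$$

where $K_i>0$ is a scalar and $\Gamma_i$ is symmetric positive definite.

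*Remark 2:* Equation (13) is the Slotine–Li controller [16] with nonlinear damping in the manner of [17]. Since $q_i$ grows without bound when $\bar v\neq0$, the damping is used to avoid assuming that $M_i$ and $Y_i$ are bounded in $q_i$. None of the gains depends on the network.

With $\Delta a_i=\hat a_i-a_i$, the closed loop satisfies

$$M_i\dot s_i+C_is_i=-K_i\big[(1+\beta_i)I_m+Y_iY_i^T\big]s_i+Y_i\Delta a_i. \tag{14}$$

*Theorem 1:* Under Assumption 1, the scheme (8), (10)–(13) has a solution for all time from any initial states, and

$$\dot q_i(t)\to\bar v,\qquad q_i(t)-q_j(t)\to(e_i-e_j)\bar v,\qquad i,j\in\mathcal V,$$

with $e_i$ as in Lemma 3. In particular,

$$\lim_{t\to\infty}|q_i-q_\rho|\le|\bar v|\,\epsilon_i\quad(i\in\mathcal V),\qquad \lim_{t\to\infty}|q_i-q_j|\le|\bar v|\,\epsilon_{\mathcal R}\quad(i,j\in\mathcal R). \tag{15}$$

*Proof:* Let $U_i=\frac12s_i^TM_is_i$ and $V_i=U_i+\frac12\Delta a_i^T\Gamma_i^{-1}\Delta a_i$. From (13), (14) and Property 2,

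$$\dot U_i=-K_i(1+\beta_i)|s_i|^2-K_i|Y_i^Ts_i|^2+s_i^TY_i\Delta a_i,\qquad \dot V_i\le-K_i(1+\beta_i)|s_i|^2. \tag{16}$$

By Property 1, $s_i$ and $\Delta a_i$ are bounded. Equation (11) is linear with a piecewise continuous input, and

$$\tfrac{d}{dt}(q_i-z_i)=-\alpha(q_i-z_i)+s_i. \tag{17}$$

All states are therefore bounded on bounded intervals, and the solution exists for all time.

By (6) and (16), $U_i\le\frac12|a_i|\beta_i|s_i|^2$ is integrable on $[t_i,\infty)$. Completing the square in (16) gives $\dot U_i\le|\Delta a_i|^2/(4K_i)\le B$ for some constant $B>0$. If $U_i(t)\ge\eta>0$ at a large time $t$, then $U_i\ge\eta/2$ on $[t-\eta/(2B),t]$. By integrability this cannot happen at arbitrarily large times. Hence $U_i\to0$ and $s_i\to0$. From (17), $q_i-z_i\to0$ and $\dot q_i-\dot z_i\to0$.

Next let $w_i=z_i-\bar p-(t-t_\rho+e_i)\bar v$. By (11) and Lemma 3, for large $t$,
$$\ddot w_i+2\alpha\dot w_i+\alpha^2w_i=\alpha^2\big[c_i-(t_i-t_\rho)-e_i\big]\bar v,$$
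and the right side tends to zero. Thus $w_i\to0$ and $\dot w_i\to0$. We conclude that $\dot q_i\to\bar v$ and $q_i-\bar p-(t-t_\rho+e_i)\bar v\to0$. The bounds (15) follow from 2) of Lemma 3. ∎

*Corollary 1:* Under Assumption 1, the scheme reaches second-order consensus with final velocity $\bar v$ in each of the following cases.

1. All messages are exact.
2. $\mathcal G$ is strongly connected, and the links on which $\inf_\mu(T_\mu-\underline T_\mu)=0$ form a strongly connected graph on $\mathcal V$.

*Proof:* In case 1), each member of $\mathcal S_i$ is joined to $i$ in both directions by arcs of length zero. In case 2), $\mathcal M_i$ contains all messages, and any two agents are joined by paths of arbitrarily small length. In both cases $d_i\equiv0$, so all $\epsilon_i$ vanish. ∎

*Remark 3:* Case 1) contains the network settings of [1, Theorem 1] and of the leaderless part of [4, Theorem 2]. It adds switching, unbounded delays and blackouts, and different start times. It also removes the delay-dependent scaling of the final velocity in [1]. Case 2) weakens the network hypotheses used, for a different class of agents, in [6]. The lower bounds need only be approached, and only on a strongly connected subgraph.

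*Remark 4:* A message carries $O(n^2+nm)$ numbers, compared with $O(m)$ in [1], [4]. Also, each agent regulates itself to the agreed motion, so the current positions of its neighbors are not fed back. Clock drift and measurement noise are not modeled.

## IV. Necessary Conditions and Optimality

In this section the initial states are fixed. A *distributed controller* is any deterministic rule, defined for all time, under which the motion and broadcast of each agent up to local time $\theta$ are uniquely determined by its initial state and by what it has received up to $\theta$. The received record comprises senders, contents, delay bounds and local arrival times. The rule may be nonlinear and time varying, may have unlimited memory, and may be designed with knowledge of the graph and of the $a_i$. Since the delays are locally bounded away from zero, a realization determines all motions.

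### A. Smallest Achievable Position Error

Consider a realization satisfying Assumption 1(a), and fix an agent $i$. Given numbers $\delta_k\le0$, $k\in\mathcal A_i$, replace $t_k$ by $t_k+\delta_k$. For every message on a link $j\to k$ with $k\in\mathcal A_i$, make the replacement

$$\sigma_\mu\mapsto\sigma_\mu+\delta_j,\qquad T_\mu\mapsto T_\mu+\delta_k-\delta_j. \tag{18}$$

Here $j\in\mathcal A_i$ by (a). Leave everything else unchanged, including the delay bounds. Messages to agents outside $\mathcal A_i$ still depart after their senders start, because $\delta\le0$. If the result is a realization, we call it an *$i$-shift*.

An $i$-shift preserves all local departure and arrival times within $\mathcal A_i$, and $\mathcal A_i$ receives nothing from outside. Its members therefore behave exactly as before in local time. Under any distributed controller, their new motions are

$$q_k^\delta(t)=q_k(t-\delta_k),\qquad k\in\mathcal A_i. \tag{19}$$

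An $i$-shift also preserves $\mathcal G$ and condition (a). It adds $\delta_l-\delta_k$ to $d_i(k,l)$, and hence preserves $\epsilon_i$.

Define the errors
$$E_i=\begin{cases}\limsup_{t\to\infty}\max_{k,l\in\mathcal R}|q_k-q_l|,&i\in\mathcal R,\\ \limsup_{t\to\infty}|q_i-q_\rho|,&i\notin\mathcal R.\end{cases}$$

*Theorem 2:* Let a realization satisfy Assumption 1(a). Suppose that, on this realization, a distributed controller gives $\dot q_k\to v\ne0$ for all $k$. Then for every $i$,

$$\sup_{i\text{-shifts}}E_i\ \ge\ |v|\,\epsilon_i. \tag{20}$$

If $\bar v\ne0$, the scheme of Section III attains equality, with $v=\bar v$, for all $i$ simultaneously.

*Proof:* Choose a cycle $k_1,\dots,k_L,k_{L+1}=k_1$ whose mean with respect to $d_i$ is $\epsilon_i$. For a root this is a maximizing cycle in $\mathcal R$. For any other agent it is the cycle formed by $i$ and $\rho$.

Fix $N>0$ and $\eta\in(0,1)$. For $a=1,\dots,L$, set
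$$\delta^a_k=\eta\big(\min\{d_i(k,k_{a+1}),N\}-N\big)\le0 .$$
The triangle inequality gives $\delta_k^a-\delta_l^a\le\eta\,d_i(k,l)$. For a message of $\mathcal M_i$ on the link $j\to k$, (2) then implies
$$-\eta\,(T_\mu-\underline T_\mu)\le\delta^a_k-\delta^a_j\le\eta\,(\overline T_\mu-T_\mu).$$
The new delay in (18) thus satisfies (1) and is at least $(1-\eta)T_\mu$. Hence each $\delta^a$ defines an $i$-shift.

By (19) and $\dot q_k\to v$, the motions in this shift are $q_k^a(t)=q_k(t)-\delta^a_kv+o(1)$. Summing around the cycle cancels the unshifted positions:
$$\sum_{a=1}^L\big[q^a_{k_{a+1}}(t)-q^a_{k_a}(t)\big]=\eta\,v\sum_{a=1}^L\min\{d_i(k_a,k_{a+1}),N\}+o(1).$$
Therefore at least one of the $L$ shifts has
$$E_i\ge\frac{\eta|v|}{L}\sum_{a=1}^L\min\{d_i(k_a,k_{a+1}),N\}.$$
Letting $\eta\to1$ and $N\to\infty$ proves (20). For the proposed scheme, the reverse inequality follows by applying (15) to each $i$-shift. ∎

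### B. Delays That Must Be Known

Fix a digraph $\mathcal G$ with a spanning tree. Assign to each link delay bounds $\underline T\le\overline T$, with $\underline T\in[0,\infty)$ and $\overline T\in(0,\infty]$. Call the link *calibrated* if its bounds coincide. Let $\mathfrak F$ be the class of realizations, with arbitrary start times, that use exactly the links of $\mathcal G$, each persistently and with its assigned bounds. In [1], every link is calibrated.

*Theorem 3:* Suppose that $\bar v\neq0$.

1. Some distributed controller reaches second-order consensus with a nonzero final velocity on every realization in $\mathfrak F$ if and only if the following condition holds.

   **(C)** For every $i$, the calibrated links with both ends in $\mathcal A_i$ connect $\mathcal A_i$ when their directions are ignored.

   Under (C), the scheme of Section III is such a controller. Condition (C) remains necessary if all delays are required to be constant.

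2. Let $J$ be the supremum over $\mathfrak F$ of $\limsup_{t\to\infty}\max_{k,l\in\mathcal V}|q_k-q_l|$. For the scheme of Section III, $J$ is at most twice its value for any distributed controller that gives $\dot q_k\to\bar v$ for all $k$ throughout $\mathfrak F$. If $\mathcal G$ is strongly connected, the scheme minimizes $J$ among these controllers.

*Proof:* Every realization in $\mathfrak F$ satisfies Assumption 1(a), and its $i$-shifts belong to $\mathfrak F$.

A calibrated link generates arcs of length zero in both directions. Under (C) we thus have $d_i\equiv0$ for all $i$, and Theorem 1 gives second-order consensus.

Conversely, suppose that some controller succeeds. Choose a realization with constant delays that lie strictly between the bounds on every uncalibrated link. Then $d_i(k,l)=0$ only if $k$ and $l$ are connected by calibrated links within $\mathcal A_i$. Shifts of this realization also have constant delays, and Theorem 2 forces $\epsilon_i=0$ for all $i$. By (3), every agent $k$ is then connected to $\rho$ by calibrated links within $\mathcal A_k$. Since $\mathcal A_k\subseteq\mathcal A_i$ for $k\in\mathcal A_i$, condition (C) follows.

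For 2), let $\epsilon^*=\sup_{\mathfrak F}\max_i\epsilon_i$. By Theorem 2, every competing controller has $J\ge|\bar v|\epsilon^*$. By (15), the proposed scheme has $J\le2|\bar v|\epsilon^*$, and $J\le|\bar v|\epsilon^*$ when $\mathcal R=\mathcal V$. ∎

*Remark 5:* Condition (C) requires at least $n-1$ calibrated links, and the links of any directed spanning tree satisfy it. On a strongly connected graph, any spanning tree suffices regardless of the orientation of its links. All other delays may be completely unknown.

*Remark 6:* Some means of distinguishing the agents is unavoidable in 1). Take the graph $1\leftrightarrow3\leftrightarrow2$, where the links into agent 3 are calibrated and nothing is known about the others. Condition (C) holds. Suppose that agents 1 and 2 have the same dynamics, initial state and rule. They may hear the broadcast of agent 3 at the same local times although $t_1\neq t_2$. They then perform the same motion with a time lag, which excludes consensus at a nonzero velocity.

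### C. Prior Knowledge of the Connectivity

By Lemma 1 and Remark 1, every realization whose persistent graph has a spanning tree satisfies the growth condition in (b) for *some* $\phi$. The next result shows that the prior knowledge in Assumption 1 cannot simply be omitted, even with known delays and a common clock.

*Theorem 4:* Let $n=2$ and $t_1=t_2=0$, and let all messages be exact with delay 1. Consider a distributed controller under which $q_1-q_2$ is unbounded when no message is delivered. Then $q_1-q_2$ is also unbounded on some realization whose persistent graph has a spanning tree.

The hypothesis holds, for example, if $\dot q_1^0\ne\dot q_2^0$ and the velocity of an agent that hears nothing tends to its initial value.

*Proof:* Call a finite set of messages *divergent* if $q_1-q_2$ is unbounded when exactly these messages are delivered. The empty set is divergent.

Take a divergent set, with motions $q_1,q_2$, and a positive integer $N$. Choose a time $u_N\ge N$, later than all its arrivals, at which $|q_1-q_2|\ge N$. Consider adding a message $1\to2$, a message $2\to1$, or both, each departing at $u_N$. The values broadcast at $u_N$ are the same in all three extensions. Hence agent $k$ keeps the motion $q_k$ if it receives no new message, and has one definite motion $q_k'$ if it receives one. Since
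$$q_1-q_2=(q_1-q_2')-(q_1'-q_2')+(q_1'-q_2),$$
at least one extension is divergent.

Repeat this step for $N=1,2,\dots$ and take the union of the sets obtained. At least one link is persistent, so there is a spanning tree. Messages added at step $N$ or later arrive after $u_N$. Therefore $|q_1(u_N)-q_2(u_N)|\ge N$ for every $N$. ∎

## V. Leader-Follower Second-Order Consensus

As in [1], a leader can be treated as an additional vertex. Let vertex 0 move according to $q_L(t)=q_L^0+(t-t_0)\dot q_L$ with $\dot q_L$ constant. It receives nothing and broadcasts the data of Section III-A. The followers use the scheme without modification.

*Corollary 2:* If the enlarged network satisfies Assumption 1, then every follower satisfies $\dot q_i\to\dot q_L$ and

$$\lim_{t\to\infty}|q_i-q_L|\le\tfrac12|\dot q_L|\,\big[d_i(i,0)+d_i(0,i)\big]. \tag{21}$$

Under (a), and for $\dot q_L\neq0$, no distributed controller that tracks $\dot q_L$ guarantees a smaller bound for follower $i$ on all $i$-shifts.

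*Proof:* Since vertex 0 receives nothing, $\mathcal R=\mathcal S=\{0\}$, $\rho=0$ and $\bar v=\dot q_L$. Every follower is in the second case of (3). The proof of Theorem 1 gives $q_i-q_L\to e_i\dot q_L$, which implies (21). The motion of the leader is a fixed function of its local time, so (19) holds for it as well, and the proof of Theorem 2 applies. ∎

## VI. Illustrative Examples

The following examples are evaluated in closed form.

### A. Second-Order Consensus Without a Leader

Consider the fixed ring $1\to2\to3\to1$ with nothing known about the delays. Let $a,b,c$ be the infima of the delays on its three links, in this order, and let $\ell=a+b+c$. The distances along the ring are $a,b,c$, and those in the reverse direction are $\ell-a,\ell-b,\ell-c$. The nontrivial cycle means are $\ell/3$, $\ell/2$ and $2\ell/3$. Hence
$$\epsilon_{\mathcal R}=\tfrac23\ell,\qquad (e_1,e_2,e_3)=\big(0,\ \tfrac{\ell}{3}-a,\ c-\tfrac{\ell}{3}\big).$$
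Only the fastest deliveries affect the final error, even when the delays are unbounded. Calibrating any two links removes the error.

The final velocity is the average of the three initial velocities. For comparison, with all three delays known and equal to $0.5$ s, and observer weights $1.5$, the scheme of [1] converges to this average divided by $1.75$.

### B. Second-Order Consensus With a Leader

Let the links $0\to2$ and $1\to2$ be calibrated. Let $0\to1$ have a constant delay known only to lie in $[\underline T,\overline T]$, where $\underline T<\overline T<\infty$. The calibrated links connect all three vertices, but (C) fails for $\mathcal A_1=\{0,1\}$. By Corollary 2, follower 2 tracks the leader exactly, while the best guarantee for follower 1 is $\frac12|\dot q_L|(\overline T-\underline T)$.

Now add a persistent link $2\to1$ with a completely unknown, unbounded delay. Then $\mathcal A_1=\{0,1,2\}$, condition (C) holds, and both followers track exactly. The new link allows follower 1 to use the timing information collected by follower 2.

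## VII. Conclusion

We have given an adaptive scheme for labeled mechanical agents whose clocks have equal rates and unknown offsets. Under Assumption 1, it achieves exact velocity consensus and convergent relative positions despite unknown, time-varying and unbounded delays. On a fixed digraph with a spanning tree and a known interval for each delay, condition (C) characterizes when exact second-order consensus at a nonzero velocity can be guaranteed. In that setting the worst-case position error is optimal for strongly connected graphs, and within a factor of two of optimal otherwise. The exact optimum for general rooted graphs, and the effect of clock drift, are not settled here.
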